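\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{Storage versus Hit Ratio in Edge Model Caching with Arbitrary Parameter Sharing, Overlapping Coverage, and Coded Multicast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Edge servers save storage when AI models share parameter blocks, but a request is a hit only if its entire model is available in time. We study the best achievable hit ratio for arbitrary sharing patterns, capacities, and user-dependent popularities. Blocks are independent and arbitrarily divisible, users request independently, and each user reaches at most $\Delta$ servers, one of which must recover its model. Before a common deadline, the cloud may multicast $T$ units of data to the servers. The case $T=0$ is the TrimCaching problem of Qu \emph{et al.} We prove that every zero-error scheme, however it codes, can be replaced by an explicit linear scheme that loses at most $\epsilon$ in hit ratio, with $1+\epsilon$ times the storage and $O(\Delta^3/\epsilon^6)$ times the multicast budget. We then determine what can be computed efficiently. If the optimal hit ratio is $h$, then with $\alpha>\Delta$ times the storage and a multicast budget enlarged by a factor depending only on $\Delta,\alpha,\epsilon$, a randomized polynomial-time algorithm finds the parameters of a scheme with hit ratio at least $(\alpha h-\Delta)/(\alpha-\Delta)-\epsilon$. Under the Small-Set Expansion Hypothesis, this curve, truncated at zero, is optimal for every $h<1$, and no positive constant hit ratio can be guaranteed when $\alpha\le\Delta$ and $h<1$. Both statements hold already for $T=0$.
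\end{abstract}

\section{Introduction}
Models derived from common ancestors often contain identical parameter blocks, which an edge server needs to store only once. Qu \emph{et al.}~\cite{trim,trimext} turned this observation into the TrimCaching problem: place models on servers with overlapping coverage so as to maximize the fraction of requests served on time. They gave a $(1-\epsilon)/2$-approximation for a constant number of shared blocks. For arbitrary sharing, their guarantee is the reciprocal of the largest number of model copies that fit in the network, and it vanishes as the system grows. This leaves open their motivating question: how do storage, latency, and hit ratio trade off for a general library?

An answer should not be tied to one caching mechanism. Suppose that each server can hold $1\%$ of a library of equally popular, disjoint models of equal size, and serves one user. Whole-model placement has hit ratio $1\%$. With coded caching~\cite{man,mandec}, a multicast of $99$ model lengths raises the hit ratio to $100\%$, however many servers there are. We therefore let the cloud multicast a limited amount $T$ of data before the deadline, and we compare against all schemes. Such a scheme may code across blocks. It may also inspect all requests before choosing which ones to abandon and which server handles each of the others.

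Our contributions are as follows. They assume independent requests and at most $\Delta$ reachable servers per user, and they put no restriction on the sharing pattern.

\begin{enumerate}
\item We identify a class of linear schemes, called \emph{tiered schemes}, that is universal for the hit ratio. Any zero-error scheme can be replaced by a tiered one at the cost of $\epsilon$ in hit ratio, a factor $1+\epsilon$ in storage, and a factor $O(\Delta^3/\epsilon^6)$ in $T$ (Theorem~\ref{thm:map}). For given $\Delta$, no loss depends on the numbers of servers, users, models, or blocks.
\item Let $h$ be the optimal hit ratio, and define
\begin{equation}\label{eq:phi}
\Phi_\Delta(\alpha,h)=
\begin{cases}
\max\left\{0,\dfrac{\alpha h-\Delta}{\alpha-\Delta}\right\},&\alpha>\Delta,\\
0,&\alpha\le\Delta.
\end{cases}
\end{equation}
With $\alpha$ times the storage, hit ratio $\Phi_\Delta(\alpha,h)$ is attainable in polynomial time when $T=0$ (Theorem~\ref{thm:zero}). For every $T$, a randomized algorithm attains it up to $\epsilon$, with $T$ enlarged by a factor depending only on $\Delta,\alpha,\epsilon$ (Theorem~\ref{thm:gen}).
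\item Under the Small-Set Expansion Hypothesis, exceeding $\Phi_\Delta(\alpha,h)$ by any constant is NP-hard, for all $\Delta\ge1$, $\alpha\ge1$, and $0<h<1$ (Theorem~\ref{thm:hard}).
\end{enumerate}

For example, take TrimCaching with $\Delta=2$ and optimum $95\%$. With four times the storage we can guarantee $90\%$, and under the hypothesis $91\%$ is hard. With twice the storage, even $1\%$ is hard.

For $T>0$ these are fundamental limits rather than ready protocols. The constant multiplying $T$ is large, and, as in~\cite{mandec}, the number of pieces per block can be exponential in the number of servers. Polynomial time refers to computing the amounts to store and send, and the requests to serve.

Section~II discusses earlier work and Section~III gives the model. Section~IV proves the universality of tiered schemes. Section~V treats $T=0$ and proves hardness. Section~VI gives the general algorithm, and Section~VII concludes.

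\section{Related Work}
Placement under overlapping coverage goes back to FemtoCaching~\cite{femto}. With shared blocks, the single-server problem is the set-union knapsack problem. Its known general approximation ratios grow with the instance~\cite{taylor}, while hierarchical sharing is more tractable~\cite{sindelar,aziz}. Our rounding rule is classical. It combines frequency-based rounding for covering~\cite{hochbaum} with the bicriteria thresholding used for unbalanced cuts~\cite{hayrapetyan}. What we add is its optimality, and its validity against arbitrary coded schemes.

Coded caching usually minimizes the load needed to serve all requests. Constant-factor characterizations are known for the symmetric problem~\cite{man,yma}, a common nonuniform popularity~\cite{zlw}, popularity levels~\cite{hachem}, and unequal caches~\cite{wang}. The fully heterogeneous problem with two users and two files is solved in~\cite{chang}. Overlapping files have been studied for symmetric overlap patterns or small systems~\cite{yang,hassanzadeh,wan}, and broadcasting of shared model parameters in~\cite{wu}. These results do not bound the hit ratio under a hard budget when the scheme chooses the served requests and their servers.

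Each of our tiers runs the zero-padded decentralized scheme of~\cite{mandec,wang}. Our converse starts from successive decoding as in~\cite{yma}, and uses different numbers of caches for different blocks, an idea found in~\cite{hachem}. Its main new step is to sample the caches sparsely according to a dual solution. This makes the sample nearly uncorrelated with the scheme's adaptive decisions.

Our hardness construction adapts those of Raghavendra, Steurer, and Tulsiani~\cite{rst} and Manurangsi~\cite{manurangsi}. The latter gives a hypergraph gap with two parts and soundness for sets of half the vertices. We need any number of parts and sets of almost all vertices, so we give a full proof. It uses a sharp-threshold argument in the manner of~\cite{kkl,dinur}.

\section{Parameter-sharing Caching with a Multicast Window}
\subsection{Network Scenario}
Let $\mathcal M=\{1,\dots,M\}$ be the servers, $\mathcal K$ the users, and $\mathcal I$ the models. Server $m$ has capacity $Q_m$, and $\bQ=(Q_m)_m$. In a time slot, user $k$ requests model $d_k=i$ with probability $p_{k,i}$ and is idle with the remaining probability, independently of the other users. Let $N(\bd)$ be the number of requests in $\bd=(d_k)_k$, and let $P=\E N(\bd)=\sum_{k,i}p_{k,i}>0$.

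User $k$ reaches a set $\mathcal M_k$ of at most $\Delta$ servers. The subset $\mathcal M_{k,i}\subseteq\mathcal M_k$ consists of those that can deliver model $i$ to it on time. These sets are arbitrary. Servers reached through a relay count toward $\Delta$.

Each slot begins with a common window in which the cloud sends one message of size at most $T$ to all servers. Thus $T$ is the window length times the backhaul rate. Enlarging $T$ corresponds to a faster backhaul and leaves the sets $\mathcal M_{k,i}$ unchanged.

\subsection{Parameter-sharing Model Library}
There are $J$ blocks. Block $j$ has size $D_j>0$, and model $i$ is an arbitrary set $\mathcal J_i$ of blocks. The contents $W_j$ are independent uniform strings of $D_jF$ bits, where the scale $F$ may be arbitrarily large. Sizes, entropies $\Ent$, and mutual informations $\MI$ are measured in units of $F$ bits. All input numbers and accuracy parameters are rational.

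\subsection{Design Objective}
A \emph{scheme} for $(\bQ,T)$ specifies $F$, a cache content $Z_m$ of size at most $Q_m$ for each server, and a message $X_{\bd}$ of size at most $T$ for each $\bd$. These are arbitrary functions of the library, and $Z_m$ does not depend on $\bd$. The servers learn $\bd$, and server $m$ \emph{decodes} block $j$ if $W_j$ is a function of $(Z_m,X_{\bd})$. The request of user $k$ is a hit if some server in $\mathcal M_{k,d_k}$ decodes all of $\mathcal J_{d_k}$.

The hit ratio is the expected number of hits divided by $P$. Its supremum over all schemes is denoted by $U^*(\bQ,T)$. Shared randomness does not help, since its best value can be fixed.

If $T=0$, the blocks decoded by server $m$ do not depend on $\bd$ and have total size at most $\Ent(Z_m)\le Q_m$. Hence $U^*(\bQ,0)$ is exactly the optimum of the TrimCaching problem $\mathcal P1.1$ in~\cite{trim}.

\section{Cache Hit Ratio Maximization Problem}
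\subsection{Problem Formulation}
Let $L=\lceil\log_2J\rceil$. A \emph{plan} $\bw=(u,x,b,v)$ consists of the following nonnegative amounts.
\begin{itemize}
\item Server $m$ stores an amount $u_{m,j}$ of block $j$ for its own use.
\item An amount $x_{j,\ell}$ of block $j$ is put in tier $\ell\in\{0,\dots,L\}$. Tier $0$ is multicast in full.
\item In each slot, server $m$ may retrieve any $b_{m,\ell}$ units from tier $\ell\ge1$.
\item An amount $v$ of the message is reserved for individual transmissions.
\end{itemize}
The plan is feasible for $(\bQ,T)$ if
\begin{subequations}\label{eq:plan}
\begin{align}
&\sum_j u_{m,j}+\sum_{\ell=1}^L2^\ell b_{m,\ell}\le Q_m,\quad\forall m,\\
&v+\sum_j\sum_{\ell=0}^L2^{-\ell}x_{j,\ell}\le T.
\end{align}
\end{subequations}
Once $\bd$ is known, let $z_{m,k}\in\{0,1\}$ indicate that $m\in\mathcal M_{k,d_k}$ serves the requesting user $k$. Let $f_{m,j,\ell}\ge0$ and $o_{m,j}\ge0$ be the amounts of block $j$ that $m$ obtains from tier $\ell$ and individually. The slot problem is
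\begin{subequations}
\begin{align}
\mathcal P1:\ \max\ &\sum_{m,k}z_{m,k}\\
\text{s.t. }&\sum_m z_{m,k}\le1,\qquad \sum_{m,j}o_{m,j}\le v,\\
&f_{m,j,\ell}\le x_{j,\ell},\qquad \sum_jf_{m,j,\ell}\le b_{m,\ell},\\
&u_{m,j}+x_{j,0}+\sum_{\ell=1}^Lf_{m,j,\ell}+o_{m,j}\notag\\
&\qquad\ge z_{m,k}D_j,\quad\forall j\in\mathcal J_{d_k}.\label{eq:cover}
\end{align}
\end{subequations}
Write $g(\bw,\bd)$ for its value, and let $\hat U(\bQ,T)$ be the maximum of $\E\,g(\bw,\bd)/P$ over feasible plans. We call the scheme constructed next a tiered scheme.

\begin{proposition}\label{prop:ach}
Every rational feasible plan, together with rational feasible solutions of $\mathcal P1$ for all $\bd$, is realized by a linear scheme for $(\bQ,T)$ in which all selected requests are hits. In particular, $\hat U(\bQ,T)\le U^*(\bQ,T)$.
\end{proposition}
\begin{proof}
Choose a symbol size that divides all amounts, and take $F$ large and sufficiently divisible. Encode each block $j$ with a long Reed--Solomon code, so that any distinct symbols of total size $D_j$ determine it. Assign disjoint groups of symbols to local storage, to the tiers, and to individual transmissions. Store the local symbols, and send tier $0$ and the individual symbols directly.

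Consider a nonempty tier $\ell\ge1$. Put $\rho=2^{-\ell}\sum_jx_{j,\ell}$ and $c_m=b_{m,\ell}/(b_{m,\ell}+\rho)$. Cut each symbol of the tier into pieces indexed by $S\subseteq\mathcal M$, of relative sizes
\[
\mu(S)=\prod_{m\in S}c_m\prod_{m\notin S}(1-c_m).
\]
Server $m$ stores the pieces with $m\in S$. This takes $c_m2^\ell\rho\le2^\ell b_{m,\ell}$ units.

In a slot, server $m$ wants symbols of total size at most $b_{m,\ell}$. For each $S$ with $\mu(S)>0$ and each $m\in S$, concatenate the pieces of these symbols indexed by $S\setminus\{m\}$. The resulting string has size at most
\[
b_{m,\ell}\,\mu(S)(1-c_m)/c_m=\rho\,\mu(S).
\]
Send the XOR of these strings over $m\in S$, padded with zeros. Each $m\in S$ stores all the strings except its own, and so recovers its own. Every server thus obtains its wanted symbols, and the tier uses at most $\rho$ units of the message. Now \eqref{eq:plan} gives the budgets and \eqref{eq:cover} gives decodability.

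Finally, there are finitely many choices of $z$ over all $\bd$, and each defines a rational polyhedron in the remaining variables. So $\hat U$ is attained at a rational point.
\end{proof}

\subsection{Problem Mapping}
We now map an arbitrary scheme to a tiered one. We need two standard facts.

\begin{proposition}\label{prop:chain}
Fix a scheme, number any subset of the blocks $1,\dots,n$, and let $S_1\subseteq\dots\subseteq S_n$ be sets of servers. For every discrete random variable $Y$,
\[
\sum_{j}\MI(Y;W_j\mid Z_{S_j},W_{<j})\le\Ent(Y).
\]
\end{proposition}
\begin{proof}
Let $H_j=\Ent(Y\mid Z_{S_j},W_{<j})$ and $H_{n+1}=0$. The $j$-th term equals $H_j-\Ent(Y\mid Z_{S_j},W_{\le j})\le H_j-H_{j+1}$. Sum over $j$.
\end{proof}

For later use, order all blocks and put $u^0_{m,j}=\MI(Z_m;W_j\mid W_{<j})\in[0,D_j]$. Taking $(Y,S_j)=(Z_m,\emptyset)$ and then $(Y,S_j)=(X_{\bd},\{m\})$ gives, for every $\bd$,
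\begin{equation}\label{eq:single}
\sum_ju^0_{m,j}\le Q_m,\qquad
\sum_{j\text{ decoded by }m}(D_j-u^0_{m,j})\le T.
\end{equation}

\begin{proposition}\label{prop:erase}
Let $\omega=(\omega_1,\dots,\omega_n)$ have independent coordinates. Let $\Xi$ be independent of $\omega$ and determine a set $\mathcal A$ with $\Pr[i\in\mathcal A]\le\kappa$ for all $i$. For bounded $f=f(\omega)$ and $\varphi=\varphi(\Xi,\omega_{\mathcal A})$,
\[
\operatorname{Cov}(f,\varphi)^2\le\kappa\Var f\,\Var\varphi .
\]
In particular, $\Var\E[\varphi\mid\omega]\le\kappa\Var\varphi$.
\end{proposition}
\begin{proof}
Write $f-\E f=\sum_{B\ne\emptyset}f_B$ for the Efron--Stein orthogonal decomposition~\cite[Ch.~8]{odonnell}. Its conditional expectation given $(\Xi,\omega_{\mathcal A})$ is $\sum_{\emptyset\ne B\subseteq\mathcal A}f_B$. This has second moment $\sum_{B\neq\emptyset}\Pr[B\subseteq\mathcal A]\,\E f_B^2\le\kappa\Var f$. Cauchy--Schwarz gives the first claim, and $f=\E[\varphi\mid\omega]$ gives the second.
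\end{proof}

Fix a scheme for $(\bQ,T)$ and $\epsilon\in(0,1]$, and set $\zeta=\epsilon/(2\Delta)$. Number the servers in each $\mathcal M_k$. For $s\in\{1,\dots,\Delta\}$, let the \emph{port} $(m,s)$ consist of the users whose $s$-th server is $m$. For fixed $s$, the ports of different servers are disjoint.

A \emph{batch} $\sigma$ is a port together with an outcome of its users' requests that has probability $\pi_\sigma>0$. An empty port has one batch, of probability $1$. Let $m(\sigma)$ be the server of $\sigma$, and define
\begin{align*}
\theta_{\sigma,j}&=\Pr[m(\sigma)\text{ decodes }j\mid\sigma],\\
\mathcal B_\sigma&=\{j:\theta_{\sigma,j}\ge\zeta\}.
\end{align*}
The following linear program, in nonnegative variables, asks to deliver every block of $\mathcal B_\sigma$ whenever $\sigma$ occurs:
\begin{align*}
\mathcal P2:\ \min\ &\sum_j\sum_{\ell=0}^L2^{-\ell}x_{j,\ell}+\sum_{\sigma,j}\pi_\sigma o_{\sigma,j}\\
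\text{s.t. }&u_{m(\sigma),j}+x_{j,0}+\sum_{\ell=1}^Lf_{\sigma,j,\ell}+o_{\sigma,j}\ge D_j,\\
&\hspace{12em}\forall j\in\mathcal B_\sigma,\\
&f_{\sigma,j,\ell}\le x_{j,\ell},\\
&\sum_jf_{\sigma,j,\ell}\le b_{m,s,\ell},\quad\forall\sigma\text{ at port }(m,s),\\
&\sum_ju_{m,j}+\sum_{s}\sum_{\ell=1}^L2^\ell b_{m,s,\ell}\le(1+\epsilon)Q_m.
\end{align*}
The next proposition is the core of the paper. Whatever a scheme delivers with conditional probability at least $\zeta$ can be delivered with certainty, using almost the same storage.

\begin{proposition}\label{prop:key}
The value $\Lambda$ of $\mathcal P2$ is at most $1024\Delta^3T/(3\epsilon^4)$.
\end{proposition}
\begin{proof}
Put $\delta=\epsilon/8$ and $\kappa=\zeta\delta^2$.

\emph{Step 1: The dual.} The program is feasible, by taking $o_{\sigma,j}=D_j$, and $\Lambda\ge0$. Take optimal dual multipliers $a_{\sigma,j},\gamma_{\sigma,\ell},\lambda_m\ge0$ for the first, third, and fourth constraints, and put $a_{\sigma,j}=0$ for $j\notin\mathcal B_\sigma$. Write $q_j=\sum_\sigma a_{\sigma,j}$. After eliminating the multipliers of the second constraint, dual feasibility gives
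\begin{gather}
a_{\sigma,j}\le\pi_\sigma,\qquad q_j\le1,\qquad\sum_{\sigma:\,m(\sigma)=m}a_{\sigma,j}\le\lambda_m,\label{eq:d1}\\
\sum_\sigma(a_{\sigma,j}-\gamma_{\sigma,\ell})_+\le2^{-\ell},\quad
\sum_{\sigma\text{ at }(m,s)}\gamma_{\sigma,\ell}\le2^\ell\lambda_m.\label{eq:d2}
\end{gather}
Strong duality gives $\Lambda=A-(1+\epsilon)B$, where
\[
A=\sum_jq_jD_j,\qquad B=\sum_m\lambda_mQ_m.
\]
For $\ell>L$, define $\gamma_{\sigma,\ell}=\sum_ja_{\sigma,j}$. Since $2^\ell\ge J$, \eqref{eq:d2} then holds for all $\ell\ge1$.

\emph{Step 2: Levels.} Discard the blocks with $q_j=0$. Let $\ell(j)$ be the least integer with $2^{-\ell(j)}\le\delta q_j$. Then $\ell(j)\ge1$ and
\begin{equation}\label{eq:level}
2^{\ell(j)}q_j<2/\delta.
\end{equation}
Number the blocks in nondecreasing order of $\ell(j)$. Let $\Gamma_{\sigma,\ell}=\sum_{\ell'=1}^{\ell}\gamma_{\sigma,\ell'}$ and $\tilde a_{\sigma,j}=\min\{a_{\sigma,j},\Gamma_{\sigma,\ell(j)}\}$. By \eqref{eq:d2},
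\begin{equation}\label{eq:trunc}
\sum_\sigma(a_{\sigma,j}-\tilde a_{\sigma,j})\le\delta q_j.
\end{equation}

\emph{Step 3: Sampling servers.} Fix $s$. Draw $\bd$, and independently draw uniform variables $\xi_m\in[0,1]$. Let $\sigma$ be the batch that occurs at $(m,s)$. Define $e_m$ as the least $\ell\geq1$ for which
\[
\xi_m<\kappa\min\{1,\Gamma_{\sigma,\ell}/\pi_\sigma\},
\]
and let $e_m=\infty$ if there is none. The $e_m$ are independent because the ports are disjoint. By \eqref{eq:d2},
\[
\Pr[e_m\le\ell]\le r_{m,\ell}:=\min\{1,\kappa2^{\ell+1}\lambda_m\}.
\]
By the quantile coupling, we can draw $\hat e_m\le e_m$, using only $e_m$ and fresh private randomness, so that $\Pr[\hat e_m\le\ell]=r_{m,\ell}$ for all $\ell$. Set
\[
S_j=\{m:\hat e_m\le\ell(j)\}.
\]
These sets are nested, servers join them independently, and \emph{their joint law does not depend on $s$}.

Say that $m$ \emph{claims} $j\in\mathcal B_\sigma$ if
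\[
\xi_m<\kappa\,\frac{\zeta}{\theta_{\sigma,j}}\cdot\frac{\tilde a_{\sigma,j}}{\pi_\sigma}.
\]
A claim implies $m\in S_j$. The probability that $\sigma$ occurs and $m$ claims $j$ is $\kappa\zeta\tilde a_{\sigma,j}/\theta_{\sigma,j}\le\kappa a_{\sigma,j}$. Claims by different servers are independent.

\emph{Step 4: Bounding the message.} For a fixed set $S$, let $\varphi_j(S)=\Ent(W_j\mid Z_S,W_{<j})\in[0,D_j]$. Here and below, entropies are over the library only, with the sampled sets held fixed. Put
\[
\bar\varphi_{m,j}=\E\,\varphi_j(S_j\cup\{m\}),
\]
which does not depend on $s$.

Let $n_j$ servers claim $j$, and let $n_j'$ of them decode it. If $n'_j\ge1$, then $\MI(X_{\bd};W_j\mid Z_{S_j},W_{<j})=\varphi_j(S_j)$. The indicator of $n_j'\ge1$ is at least $n_j'-\binom{n_j}{2}$. Hence Proposition~\ref{prop:chain} gives, for every outcome,
\begin{equation}\label{eq:point}
T\ge\sum_j\left[n'_j\varphi_j(S_j)-\binom{n_j}{2}D_j\right].
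\end{equation}
Let $q_{j,s}\le1$ be the part of $q_j$ that comes from ports with index $s$. Then
\[
\E\binom{n_j}{2}\le\frac{(\kappa q_{j,s})^2}{2}\le\frac{\kappa\zeta\delta}{2}\,q_{j,s}.
\]

The event that $m$ decodes $j$ may depend on all requests, and may therefore be correlated with $S_j$. To control this, condition on the batch $\sigma$ at $(m,s)$ and on $\xi_m$. This leaves the law of $S_j\cup\{m\}$ unchanged, and the decoding indicator $\chi$ has mean $\theta=\theta_{\sigma,j}\ge\zeta$. The set $S_j\cup\{m\}$ depends on the requests at another port $(m',s)$ only if $\xi_{m'}<\kappa$. So Proposition~\ref{prop:erase} applies, with $\omega$ the requests outside port $(m,s)$ and $\Xi$ the private randomness of the other servers. The two variances are at most $\theta$ and $D_j^2/4$, and thus
\begin{align*}
\E[\chi\,\varphi_j(S_j\cup\{m\})\mid\sigma,\xi_m]
&\ge\theta\bar\varphi_{m,j}-\sqrt{\kappa\theta}\,D_j/2\\
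&\ge\theta\,(\bar\varphi_{m,j}-\delta D_j/2).
\end{align*}
The factor $\theta$ cancels against the probability of the claim. Take expectations in \eqref{eq:point}, sum over $s$, and apply \eqref{eq:trunc}. This yields
\begin{align}
\frac{\Delta T}{\kappa\zeta}
&\ge\sum_{\sigma,j}\tilde a_{\sigma,j}\bar\varphi_{m(\sigma),j}-\delta A\notag\\
&\ge\sum_{\sigma,j}a_{\sigma,j}\bar\varphi_{m(\sigma),j}-2\delta A.\label{eq:sum}
\end{align}

\emph{Step 5: Charging the storage.} Define
\begin{align*}
Y_j&=\E\,\MI(W_j;Z_{S_j}\mid W_{<j}),\\
y_{m,j}&=\E\,\MI(W_j;Z_m\mid Z_{S_j\setminus\{m\}},W_{<j}),\\
y'_{m,j}&=\E\,\MI(W_j;Z_m\mid Z_{S_j\cap\{1,\dots,m-1\}},W_{<j}).
\end{align*}
The conditioning sets are nested in $j$. Proposition~\ref{prop:chain} therefore gives $\sum_jy_{m,j}\le Q_m$ and $\sum_jy'_{m,j}\le Q_m$. The chain rule, together with the independence of the blocks and of the memberships in $S_j$, gives
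\[
\bar\varphi_{m,j}\ge D_j-y_{m,j}-Y_j,\qquad Y_j=\sum_mr_{m,\ell(j)}\,y'_{m,j}.
\]
By \eqref{eq:d1}, $\sum_{\sigma,j}a_{\sigma,j}y_{m(\sigma),j}\le B$. By \eqref{eq:level} and $\zeta\le1/2$, we have $q_jr_{m,\ell(j)}\le4\kappa\lambda_m/\delta\le2\delta\lambda_m$, so $\sum_jq_jY_j\le2\delta B$. Substituting in \eqref{eq:sum},
\[
\frac{\Delta T}{\zeta^2\delta^2}\ge(1-2\delta)A-(1+2\delta)B\ge(1-2\delta)\Lambda\ge\frac34\Lambda,
\]
where we used $(1-\epsilon/4)(1+\epsilon)\ge1+\epsilon/4$. Inserting $\zeta$ and $\delta$ proves the claim.
\end{proof}

\begin{theorem}\label{thm:map}
Let $\epsilon\in(0,1]$ and $C(\Delta,\epsilon)=7168\,\Delta^3/\epsilon^6$. For every instance of the model in Section~III,
\[
\hat U(\bQ,T)\le U^*(\bQ,T)\le\hat U\big((1+\epsilon)\bQ,\ C(\Delta,\epsilon)T\big)+\epsilon.
\]
\end{theorem}
\begin{proof}
The first inequality is Proposition~\ref{prop:ach}. For the second, fix a scheme. For an integer $n\ge1$, independence and Markov's inequality give
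\begin{equation}\label{eq:tail}
\E[N\mathbf 1_{\{N>n\}}]\le P^2/n,
\end{equation}
because a request is counted only when at least $n$ other users also request.

Suppose first that $P\le\epsilon$. Use the plan $u=u^0$, $x=b=0$, $v=T$. By \eqref{eq:single}, it reproduces every hit in a slot with one request. By \eqref{eq:tail}, the other slots contain at most $\epsilon P$ requests in expectation.

Now let $P>\epsilon$. Take an optimal solution of $\mathcal P2$, keep its $u$ and $x$, and put
\[
b_{m,\ell}=\sum_sb_{m,s,\ell},\qquad v=20\Lambda/\epsilon^2.
\]
This plan is feasible for storage $(1+\epsilon)\bQ$ and multicast budget $21\Lambda/\epsilon^2$, which is at most $C(\Delta,\epsilon)T$ by Proposition~\ref{prop:key}.

Given $\bd$, let $f_{m,j,\ell}$ be the maximum of $f_{\sigma,j,\ell}$, and $o_{m,j}$ the sum of $o_{\sigma,j}$, over the $\Delta$ batches that occur at $m$. Call a requesting user $k$ \emph{admitted} if one of its ports has a server in $\mathcal M_{k,d_k}$ and a batch with $\mathcal J_{d_k}\subseteq\mathcal B_\sigma$. If $O=\sum_{m,j}o_{m,j}\le v$, then these amounts serve all admitted users in $\mathcal P1$.

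Two losses remain. First, a model not contained in $\mathcal B_\sigma$ is decoded by $m(\sigma)$ with probability less than $\zeta$, given $\sigma$. So the expected number of original hits that are not admitted is at most $\Delta\zeta P=\epsilon P/2$. Second, $\E O\le\Lambda$ implies $\Pr[O>v]\le\epsilon^2/20$, also when $\Lambda=0$. With $n=\lceil4P/\epsilon\rceil\le5P/\epsilon$, \eqref{eq:tail} gives
\[
\E[N\mathbf 1_{\{O>v\}}]\le n\epsilon^2/20+P^2/n\le\epsilon P/2.
\]
The total loss in hit ratio is at most $\epsilon$.
\end{proof}

\section{Special Case without Multicast}
Theorem~\ref{thm:map} replaces the search over codes by a combinatorial problem. We next determine how well it can be solved, starting with $T=0$. This is TrimCaching with arbitrary sharing.

\subsection{Threshold Rounding and Its Guarantee}
Consider the relaxation, in nonnegative variables,
\begin{align*}
\mathcal P3:\ \max\ &\frac1P\sum_{k,i}p_{k,i}\sum_{m\in\mathcal M_{k,i}}z_{m,k,i}\\
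\text{s.t. }&\sum_{m\in\mathcal M_{k,i}}z_{m,k,i}\le1,\qquad\sum_jD_jy_{m,j}\le Q_m,\\
&z_{m,k,i}\le y_{m,j},\quad\forall j\in\mathcal J_i.
\end{align*}

\begin{theorem}\label{thm:zero}
For $\alpha>\Delta$, a deterministic polynomial-time algorithm finds a whole-model placement with storage $\alpha\bQ$ and hit ratio at least $\Phi_\Delta(\alpha,U^*(\bQ,0))$.
\end{theorem}
\begin{proof}
Solve $\mathcal P3$, whose value is at least $h=U^*(\bQ,0)$. Place model $i$ on server $m$ if $y_{m,j}\ge1/\alpha$ for all $j\in\mathcal J_i$. The blocks used have total size at most $\alpha Q_m$. If $(k,i)$ is a miss, then $\sum_mz_{m,k,i}\le\Delta/\alpha$. So the miss ratio $\mu$ satisfies $\mu(1-\Delta/\alpha)\le1-h$, which gives \eqref{eq:phi}.
\end{proof}

\subsection{Matching Hardness}
The Small-Set Expansion Hypothesis (SSEH)~\cite{rs} states that for every $\eta>0$ there is $\delta\in(0,1)$ for which the following is NP-hard. Given a regular graph on $V$, with $\delta|V|$ an integer, distinguish between these cases.
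\begin{itemize}
\item Yes: some set $S$ of size $\delta|V|$ has expansion at most $\eta$.
\item No: every set of that size has expansion at least $1-\eta$.
\end{itemize}
The expansion of $S$ is the probability that one random-walk step from a uniform vertex of $S$ leaves $S$. We may assume $\delta|V|\ge2$.

We also use the following consequence of hypercontractivity and duality~\cite[Ch.~10]{odonnell}. On a product of finite probability spaces whose atoms have probability at least $a_0$, the part of $f$ of Efron--Stein degree at most $t$ satisfies
\begin{equation}\label{eq:hyper}
\|f^{\le t}\|_2^2\le c_0^{\,t}\,\|f\|_{4/3}^2,
\end{equation}
where $c_0$ depends only on $a_0$.

\begin{proposition}\label{prop:gap}
Assume SSEH, and fix an integer $q\ge2$ and $\epsilon\in(0,1)$. Given a library of total block size $1$ and a distribution on its models, it is NP-hard to distinguish between these cases.
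\begin{itemize}
\item Yes: there are $q$ disjoint sets of blocks, each of size at most $1/q$, and each containing a random model with probability at least $(1-\epsilon)/q$.
\item No: every set of blocks of size at most $1-\epsilon$ contains a random model with probability at most $\epsilon$.
\end{itemize}
All models in these instances are nonempty.
\end{proposition}
\begin{proof}
The notation is local to this proof. Put $\beta=\epsilon^3/4$. Choose positive integers $n,r,\Theta$ with
\[
e^{-n\epsilon/4}\le\frac\epsilon4,\qquad e^{-\beta r}\le\frac\epsilon4,\qquad\frac{(r+1)^2}{\Theta}\le\frac\epsilon4,
\]
and let $\rho=\epsilon/(4(r+1))$ and $\nu=\epsilon/(16n(r+1))$. We choose $\eta\le\nu$ at the end. Let $\delta$ be given by SSEH and let $R=\lceil r/\delta\rceil$, so that $r\le R\delta\le r+1$.

\emph{Construction.} A \emph{label} is blank with probability $1-\beta$. Otherwise it is a uniform pair of a tag in $\{1,\dots,\Theta\}$ and a color in $\{1,\dots,q\}$. For $\bb\in V^R$ and a vector $\by$ of $R$ labels, let $[\bb,\by]$ be the multiset of pairs $(b_i,y_i)$ with $y_i$ not blank. These multisets are the blocks. The size of a block is its probability under uniform $\bb$ and independent labels.

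A \emph{noisy copy} of $\ba\in V^R$ is obtained independently in each coordinate: with probability $\nu$ resample the vertex uniformly, and otherwise take one random-walk step. A random model is drawn as follows.
\begin{enumerate}
\item Draw a uniform $\ba$ and independent noisy copies $\bb^1,\dots,\bb^n$ of it.
\item Draw $R$ labels, and replace each independently by a star with probability $\rho$. Call the result $\by$.
\item Take all blocks $[\bb^s,\by']$, where $1\le s\le n$ and $\by'$ fills the stars of $\by$ with arbitrary labels.
\end{enumerate}
All parameters are constants, so the blocks, models, and probabilities can be listed in polynomial time.

\emph{Yes case.} Among the entries of a block whose vertex lies in $S$, consider those with the smallest tag. If there is exactly one, give the block its color. Otherwise leave the block uncolored. Each of the following events has probability at most $\epsilon/4$:
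\begin{itemize}
\item Some $b_i^s$ and $a_i$ lie on different sides of $S$. The probability is at most $2nR\delta(\eta+\nu)$.
\item Some coordinate with $a_i\in S$ is starred. The probability is at most $R\delta\rho$.
\item All coordinates with $a_i\in S$ drew blank labels. The probability is $(1-\beta\delta)^R$.
\item Two such coordinates drew equal tags. The probability is at most $(R\delta)^2/\Theta$.
\end{itemize}
If none occurs, all blocks of the model receive the same color. By symmetry among the colors, the $q$ color classes have the required properties.

\emph{No case.} Let $\mathcal C$ be a set of blocks of size at most $1-\epsilon$. Put $\chi_{\bb}(\by)=1$ if some filling $\by'$ has $[\bb,\by']\notin\mathcal C$, and $\chi_{\bb}(\by)=0$ otherwise. The model lies in $\mathcal C$ exactly when $\chi_{\bb^s}(\by)=0$ for all $s$.

\emph{(a) Bounded total influence.} For uniform $\bb$, the derivative of $\E\chi_{\bb}(\by)$ with respect to the star probability is
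\[
\sum_i\E\big[\chi_{\bb}(\by^{i\leftarrow *})-\chi_{\bb}(\by^{i\leftarrow y})\big],
\]
where $y$ is a fresh label. Each difference is nonnegative. By the mean value theorem, the sum is at most $2/\rho$ at some star probability $\rho'\in[\rho/2,\rho]$. Use $\rho'$ from now on. This only increases the probability that the model lies in $\mathcal C$.

Let $\partial_if=f-\E_{y_i}f$ and $\iota_i(\bb)=\|\partial_i\chi_{\bb}\|_1$. Since $\chi_{\bb}(\by^{i\leftarrow*})$ does not depend on $y_i$,
\[
\iota_i(\bb)\le2\,\E_{\by}\big[\chi_{\bb}(\by^{i\leftarrow*})-\chi_{\bb}(\by)\big].
\]
Thus $\E\sum_i\iota_i(\bb)\le4/\rho$. Let $K_0=16n/(\rho\epsilon)$. Whenever $\sum_i\iota_i(\bb)>K_0$, redefine $\chi_{\bb}$ to be identically $1$, so that its influences become zero. By Markov's inequality, this changes the probability that all $\chi_{\bb^s}(\by)$ vanish by at most $\epsilon/4$. Now $\sum_i\iota_i(\bb)\le K_0$ for every $\bb$. Since blocks are multisets, permuting the coordinates of $\bb$ permutes the numbers $\iota_i(\bb)$.

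For a noisy copy $\bb$ of $\ba$, define
\[
\psi_{\ba}(\by)=\E[\chi_{\bb}(\by)\mid\ba,\by],\qquad\bar\iota_i(\ba)=\E[\iota_i(\bb)\mid\ba].
\]
It remains to show that $\E(1-\psi_{\ba}(\by))^n\le3\epsilon/4$.

\emph{(b) The mean of $\psi_{\ba}$ is rarely small.} For a vector $\by^0$ of independent labels without stars,
\[
\E_{\by}\psi_{\ba}(\by)\ge\Pr\big[[\bb,\by^0]\notin\mathcal C\mid\ba\big].
\]
The right side has mean at least $\epsilon$. The block $[\bb,\by^0]$ depends on $a_i$ only if $y_i^0$ is not blank, which has probability $\beta$. By Proposition~\ref{prop:erase}, the right side has variance at most $\beta/4$. Hence
\begin{equation}\label{eq:mean}
\Pr_{\ba}[\E_{\by}\psi_{\ba}<\epsilon/2]\le\beta/\epsilon^2=\epsilon/4.
\end{equation}

\emph{(c) The averaged influences are small.} Fix $a_2,\dots,a_R$, and let
\[
f(w)=\E\,\iota_1(w,b_2,\dots,b_R)\in[0,1],\qquad w\in V,
\]
where the $b_i$ are noisy copies of the $a_i$. For uniform $w$, the first coordinate is exchangeable with the resampled ones. Their number $N_0$ is binomial with parameters $R-1$ and $\nu$. Therefore
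\[
\E f\le K_0\,\E\frac1{1+N_0}\le\frac{K_0}{\nu R}\le M_0\delta,\qquad M_0=\lceil K_0/\nu\rceil.
\]

Let $G$ be the random-walk operator, with inner products taken under the uniform measure. For functions $f_1,f_2:V\to[0,1]$ of mean at most $M_0\delta$, we claim that $\langle f_1,Gf_2\rangle\le9M_0^2\eta\delta$. By bilinearity, it suffices to treat indicators of sets of size at most $M_0\delta|V|$. Split each set into at most $3M_0$ parts of size at most $\delta|V|/2$. Any two parts lie in a common set $S'$ of size $\delta|V|$, and $\langle\mathbf 1_{S'},G\mathbf 1_{S'}\rangle\le\eta\delta$. This proves the claim.

Taking $f_1=Gf$ and $f_2=f$ gives $\|Gf\|_2^2\le9M_0^2\eta\delta$. As a function of $a_1$, $\bar\iota_1$ equals $(1-\nu)Gf+\nu\E f$, whose norm is at most $\|Gf\|_2$. By symmetry,
\begin{equation}\label{eq:inf}
\E\sum_i\bar\iota_i(\ba)^2\le9M_0^2(r+1)\eta.
\end{equation}

\emph{(d) The variance of $\psi_{\ba}$ is small.} We have $|\partial_i\psi_{\ba}|\le1$ and $\|\partial_i\psi_{\ba}\|_1\le\bar\iota_i(\ba)$. Split the orthogonal decomposition at degree $t$ and use \eqref{eq:hyper}:
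\begin{align*}
\Var_{\by}\psi_{\ba}
&\le\frac1t\sum_i\|\partial_i\psi_{\ba}\|_2^2+\sum_i\|(\partial_i\psi_{\ba})^{\le t}\|_2^2\\
&\le\frac{K_0}{t}+c_0^{\,t}\sum_i\bar\iota_i(\ba)^{3/2}.
\end{align*}
By Cauchy--Schwarz and \eqref{eq:inf},
\[
\E_{\ba}\Var_{\by}\psi_{\ba}\le K_0/t+3c_0^{\,t}M_0\sqrt{K_0(r+1)\eta}.
\]
The atoms of one coordinate of $\by$ are bounded below in terms of $\rho,\beta,q,\Theta$. So $c_0,K_0,M_0,r$ do not depend on $\eta$ or $\delta$. Choose $t$ large and then $\eta$ small, so that the last bound is at most $\epsilon^3/64$. Chebyshev's inequality and \eqref{eq:mean} give $\Pr[\psi_{\ba}(\by)<\epsilon/4]\le\epsilon/2$. Therefore
\[
\E(1-\psi_{\ba}(\by))^n\le\epsilon/2+e^{-n\epsilon/4}\le3\epsilon/4.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:hard}
Assume SSEH. Fix $\Delta\ge1$, $\alpha\ge1$, $h\in(0,1)$, $\epsilon>0$, and $T'\ge0$. For instances in which each user reaches at most $\Delta$ servers, it is NP-hard to distinguish
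\[
U^*(\bQ,0)\ge h\quad\text{from}\quad U^*(\alpha\bQ,T')\le\Phi_\Delta(\alpha,h)+\epsilon.
\]
\end{theorem}
\begin{proof}
Write $\Phi=\Phi_\Delta(\alpha,h)<h$. It suffices to treat $\epsilon<h-\Phi$. Put $p_0=\Phi+\epsilon/2$ and $c^*=\min\{1,\Delta/\alpha\}$. By \eqref{eq:phi},
\[
(1-p_0)(1-c^*)<1-h.
\]
Choose positive integers $c,q$ with $\Delta c/q$ slightly below $c^*$, and then a small $\epsilon'\in(0,\epsilon/(2\Delta)]$, such that
\begin{gather}
p_0+(1-p_0)(1-\epsilon')\Delta c/q\ge h,\label{eq:yes}\\
\alpha c/q\le(1-\epsilon')^2.\label{eq:no}
\end{gather}

Take an instance of Proposition~\ref{prop:gap} with parameters $q,\epsilon'$. Scale its blocks to a total size $D$ for which $T'\le\epsilon'D_j$ for every $j$. One user is active with probability $1-p_0$ and then requests a random model of this instance. It can be served by $\Delta$ servers, each of capacity $Dc/q$. A second user requests, with probability $p_0$, a separate model that fits on a separate server of its own.

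In the Yes case, give each of the $\Delta$ servers $c$ of the $q$ sets, without repetition. The hit ratio is at least $h$ by \eqref{eq:yes}.

In the No case, consider any scheme for $(\alpha\bQ,T')$ and one of the $\Delta$ servers. By \eqref{eq:single}, every block of the scaled library that it ever decodes has $u^0_{m,j}\ge(1-\epsilon')D_j$. By \eqref{eq:single} and \eqref{eq:no}, these blocks have total size at most $(1-\epsilon')D$. They contain a random model with probability at most $\epsilon'$. So the hit ratio is at most $p_0+\Delta\epsilon'\le\Phi+\epsilon$.
\end{proof}

\section{The General Case: Arbitrary Multicast Budget}
We now attain the same curve against the best coded scheme. Let $\bar g(\bw,\bd)\ge g(\bw,\bd)$ be the value of $\mathcal P1$ with $z_{m,k}\in[0,1]$. It is nondecreasing in every coordinate of $\bw$.

There are exponentially many request vectors, so we use sample average approximation~\cite{saa}. A \emph{biased sample} is drawn by choosing $(k,i)$ with probability $p_{k,i}/P$, setting $d_k=i$, and drawing the other requests as usual. It equals $\bd$ with probability $\Pr[\bd]N(\bd)/P$. Hence $\bar g(\bw,\bd)/N(\bd)\in[0,1]$, evaluated at a biased sample, has mean
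\[
\bar U(\bw):=\E\,\bar g(\bw,\bd)/P.
\]
Let $n$ be the number of coordinates of a plan. Each coordinate occurs in exactly one constraint of \eqref{eq:plan}. Its \emph{range} is the right side of that constraint divided by its coefficient.

\begin{algorithm}[!ht]
\caption{Tiered Placement and Delivery}\label{alg:gen}
\KwIn{An instance, $\alpha>\Delta$, and $\epsilon\in(0,1]$.}
\KwOut{A plan, and a solution of $\mathcal P1$ in each slot.}
Set $\omega=1-\Delta/\alpha$, $\epsilon'=\epsilon\omega/9$, and $\alpha'=\alpha/(1+\epsilon')^2$.\\
Draw $\lceil(n+5)\ln(n/\epsilon'+2)/\epsilon'^2\rceil$ biased samples.\\
By linear programming, find a plan $\bw$ feasible for $((1+\epsilon')\bQ,C(\Delta,\epsilon')T)$ that maximizes the sample mean of $\bar g(\bw,\bd)/N(\bd)$.\\
Obtain $\hat\bw$ by rounding each nonzero coordinate up to a multiple of $\epsilon'/n$ times its range. Output the plan $\alpha'\hat\bw$.\\
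\For{each slot, with requests $\bd$}{
Solve the relaxation of $\mathcal P1$ for $(\hat\bw,\bd)$, obtaining $(z,f,o)$.\\
Serve each user that has some $z_{m,k}\ge1/\alpha'$ from one such server, using $\alpha'f$ and $\alpha'o$.
}
\end{algorithm}

\begin{theorem}\label{thm:gen}
Let $\alpha>\Delta$ and $\epsilon\in(0,1]$. For every instance of the model in Section~III, Algorithm~\ref{alg:gen} specifies a tiered scheme with storage $\alpha\bQ$ and multicast budget $\alpha C(\Delta,\epsilon')T$, where $\epsilon'=\epsilon(1-\Delta/\alpha)/9$. With probability at least $0.99$, its hit ratio is at least
\[
\Phi_\Delta\big(\alpha,U^*(\bQ,T)\big)-\epsilon.
\]
The plan and each slot's decisions are computed in time polynomial in the input size and $1/\epsilon'$.
\end{theorem}
\begin{proof}
The program in line~3 has one copy of the slot variables per sample, so it has polynomial size. Line~4 enlarges each budget by a factor of at most $1+\epsilon'$. Thus $\alpha'\hat\bw$ meets the stated budgets. The decisions in line~7 are feasible for this plan, and Proposition~\ref{prop:ach} realizes them.

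Let $h=U^*(\bQ,T)$. By Theorem~\ref{thm:map}, some plan $\bw^*$ that is feasible in line~3 has $\bar U(\bw^*)\ge h-\epsilon'$. At most $(n/\epsilon'+2)^n$ rounded plans can arise. By Hoeffding's inequality and a union bound, with probability at least $0.99$ the sample means of all these plans and of $\bw^*$ are within $\epsilon'$ of their expectations. The sample mean of $\hat\bw$ is at least that of $\bw$, and hence at least that of $\bw^*$. Therefore $\bar U(\hat\bw)\ge h-3\epsilon'$.

A request left unserved in line~7 has $\sum_mz_{m,k}\le\Delta/\alpha'$. Also, $1-\Delta/\alpha'\ge\omega-3\epsilon'>0$. Consequently the miss ratio is at most
\[
\frac{1-\bar U(\hat\bw)}{1-\Delta/\alpha'}\le\frac{1-h+3\epsilon'}{\omega-3\epsilon'}.
\]
If $1-h\ge\omega$, then $\Phi_\Delta(\alpha,h)=0$ and there is nothing to prove. Otherwise, the right side exceeds $(1-h)/\omega=1-\Phi_\Delta(\alpha,h)$ by at most $6\epsilon'/(\omega-3\epsilon')\le\epsilon$.
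\end{proof}

The hit ratio of an efficient placement and delivery rule can be estimated by sampling. So, assuming SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, Theorem~\ref{thm:hard} shows that the curve in Theorem~\ref{thm:gen} cannot be raised by a constant at any $h\in(0,1)$, whatever constant factor is allowed in $T$.

\section{Conclusions}
We studied the hit ratio of edge model caching with arbitrary parameter sharing, independent requests, and at most $\Delta$ reachable servers per user. Tiered linear schemes match every zero-error scheme up to $\epsilon$ in hit ratio, a factor $1+\epsilon$ in storage, and a factor $O(\Delta^3/\epsilon^6)$ in the multicast budget. Under SSEH, the best guarantee computable in polynomial time with $\alpha$ times the storage is $\Phi_\Delta(\alpha,h)$ for $0<h<1$. In particular, the general case of TrimCaching has a sharp storage threshold at $\alpha=\Delta$. It remains open whether the factor in Theorem~\ref{thm:map} must grow with $\Delta$, and whether the theorem extends to request-dependent multicast windows or to users that combine data from several servers.

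\end{document}
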